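\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Fmax}{F_{\max}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Online joint replenishment with single machine scheduling\\ beyond unit jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs arrive online at a single machine, and each of them must wait for a replenishment of a resource made at or after its release date. Replenishments have a fixed cost, and we minimize their total cost plus the maximum flow time. The data are integral, and the last job is announced when it arrives. Gy\"orgyi, Kis and Tam\'asi gave a 2-competitive algorithm for unit jobs with distinct release dates, and asked about arbitrary processing times and several resources.

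In their setting we lower the ratio to $1.65$, with no additive constant. The asymptotically best deterministic ratio there is $\pi^2/6\approx1.645$, a value known from TCP acknowledgment. For arbitrary processing times we obtain the ratio $2.195$ and the asymptotic ratio $\rho\approx2.188$, where $\rho+1/\rho=1+\pi^2/6$. We prove that $\rho$ is optimal among deterministic algorithms that do not know the length of a job before starting it. If lengths are known on release, then no deterministic algorithm reaches $2.12$, and no randomized algorithm goes below $2$. We also give a 3-competitive algorithm for arbitrary processing times and any number of resources with monotone subadditive replenishment costs.
\end{abstract}

\section{Introduction}

In the joint replenishment problem (JRP), demands are served by orders whose cost does not depend on the quantity ordered. It therefore pays to let demands wait and to serve them together. \citet{gktb} added a machine to this model. Every demand is a job, which has to be processed once its resources have been replenished. Postponing an order now has two effects: the waiting jobs are delayed, and the work that piles up may delay jobs that have not been released yet.

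\citet{gkt} studied the online problem with one resource, where the cost is the replenishment cost plus the maximum flow time. Their main theorem gives a deterministic 2-competitive algorithm for unit jobs with distinct release dates, and they prove a lower bound of $3/2$. They ask whether this gap can be narrowed, and what happens with arbitrary processing times or with several resources.

We address all three questions in their online model. For unit jobs with distinct release dates, we replace the ratio 2 by $1.65$. With another value of its parameter, the same algorithm is $2.195$-competitive for arbitrary processing times. It never looks at processing times, and its asymptotic guarantees are optimal among deterministic algorithms with this property. A ratio above 2 cannot be avoided by any deterministic algorithm once a single long job is allowed. For several resources with monotone subadditive costs, we obtain the ratio 3.

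{\it Notation.\/} Job $j$ has release date $r_j$, processing time $p_j$, completion time $C_j$ and flow time $F_j=C_j-r_j$, and $\Fmax=\max_jF_j$. The total replenishment cost is $c_\Q$. In the three-field notation used by \citet{gkt}, our main problem is $1|jrp,s=1,r_j|\Fmax+c_\Q$, where $s$ is the number of resources.

{\it Related work.\/} The closest earlier result is that of \citet{ab} on TCP acknowledgment. They minimize the number of acknowledgments plus the maximum delay of a packet, and show that the best deterministic competitive ratio is $\pi^2/6$. Their algorithm waits $zi$ time units before the $i$th acknowledgment, where $z=\pi^2/6-1$. For unit jobs with distinct release dates, the machine adds only one time unit to the maximum delay. Hence the asymptotic value $\pi^2/6$ for such jobs is a translation of their result, and we claim no novelty for it. Their ratio is not a strict one: if the second of two packets arrives just after the first acknowledgment, their rule pays $2+2z$, while the optimum is about $1+z$. We borrow from them the linearly growing waiting times, the counting of offline groups by size, and the adversary that releases a request after each service.

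\citet{bpu} give a 2-competitive algorithm for the number of acknowledgments plus the maximum of a monotone delay function over the batches. This does not cover flow times, which also depend on the work left over from earlier batches. \citet{lrl1} treat subadditive service costs plus the \emph{sum} of the maximum delays of the batches. They serve all pending requests when the oldest has waited as long as serving them would cost; Algorithm~\ref{alg:multi} is a cumulative version of this rule. \citet{lrl2} add processing times on a batch machine, again with objectives of the sum type. One of their lower bounds uses a final job that finds the online machine busy and the offline machine free. The same idea appears in Theorems~\ref{thm:clair} and~\ref{thm:rand}.

{\it Organization of the paper.\/} Section~\ref{sec:form} defines the model and lists the results. Section~\ref{sec:off} collects bounds on the offline optimum. The algorithms for one and for several resources are analyzed in Sections~\ref{sec:alg} and~\ref{sec:multi}. Section~\ref{sec:lb} contains the lower bounds, and Section~\ref{sec:concl} the remaining questions.

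\section{Problem formulation and overview of main results}\label{sec:form}

There are $n$ jobs with integer release dates $0\le r_1\le\dots\le r_n$ and integer processing times $p_j\ge1$. Outside Section~\ref{sec:multi} there is one resource, and a replenishment costs an integer $K\geq1$. Job $j$ becomes \emph{ready} at the first replenishment time $r'_j\ge r_j$, and we call $r'_j-r_j$ its \emph{wait}. The machine processes one ready job at a time, without preemption. The cost of a solution is $c_\Q+\Fmax$. The costs of the online and of an optimal solution are denoted by $ALG$ and $OPT$.

The online model is that of \citet{gkt}. Decisions are irrevocable and are taken at integer times, after the jobs released at that time have been revealed. The last job is announced as such at its release date. An algorithm is \emph{non-clairvoyant} if it learns nothing about $p_j$ before starting job $j$. Other algorithms learn $p_j$ at time $r_j$.

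An algorithm is \emph{$c$-competitive} if $ALG\le c\cdot OPT$ on every input. It is \emph{asymptotically $c$-competitive} if $ALG\le c\cdot OPT+o(OPT)$ for every fixed $K$. Here $o(OPT)$ stands for a term that, for each $\varepsilon>0$, is at most $\varepsilon\cdot OPT$ plus a constant depending on $\varepsilon$ and $K$. For a randomized algorithm, $ALG$ is the expected cost on an input fixed in advance.

An input is \emph{simple} if its jobs have unit length and distinct release dates. A simple input is \emph{$p$-regular} if $r_j=(j-1)p$ for all $j$. For an arbitrary input, let $p_{\min}=\min_jp_j$ and
\[
H=\max_{i\le j}\bigl(p_i+\dots+p_j-(r_j-r_i)\bigr),\qquad \Delta=H-p_{\min}.
\]
We will see that $H$ is the optimal maximum flow time when replenishments are free. Thus $0\le\Delta\le OPT$. Simple inputs have $\Delta=0$.

\paragraph{Example} Let unit jobs be released at $0,1,\dots,\ell-1$, and a job of length $P$ at $\ell$. Then $H=P$. If we replenish only at $\ell-1$ and at $\ell$, the long job is ready on release. Nevertheless $\Fmax\ge\ell-1+P$, so the wait of the first job is added to the length of the last one.

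\medskip
Throughout the paper,
\[
\zeta=\frac{\pi^2}{6}-1=0.6449\ldots,\qquad \gamma=0.65,\qquad
b_\xi(a)=\max\Bigl\{0,\ \frac{\xi a}{a-1}-(a-1)\Bigr\}.
\]
Our main result, Theorem~\ref{thm:main}, gives for every $a\ge1.65$ a deterministic non-clairvoyant algorithm with
\[
ALG\le a\cdot OPT+b_\gamma(a)\,\Delta
\]
for one resource and arbitrary processing times. For instance, $a=2$ yields $2\,OPT+0.3\,\Delta$, which extends the guarantee of \citet{gkt}. Up to a logarithmic additive term, $\gamma$ can be replaced by $\zeta$, for every $a\ge\pi^2/6$. By Theorem~\ref{thm:nonclair}, this whole trade-off is optimal for deterministic non-clairvoyant algorithms. The coefficient $b_\zeta(a)$ vanishes exactly for $a\ge\rho$, where $\rho=2.1878\ldots$ is the larger root of $\rho+1/\rho=1+\pi^2/6$. Table~\ref{tab} lists the resulting ratios.

\begin{table}[h]
\caption{Earlier and new bounds. Unless stated otherwise, there is one resource and the algorithms are deterministic. The lower bounds proved here hold for the asymptotic ratio and every fixed $K$.}\label{tab}
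\begin{center}\small
\begin{tabular}{lll}
\hline
Setting & Result & Source\\
\hline
simple & 2-competitive; lower bound $3/2$ & \citet{gkt}\\
$p$-regular & asymptotic ratio between $1.015$ and $\sqrt2$ & \citet{gkt}\\
no machine & asymptotic ratio $\pi^2/6$, optimal & \citet{ab}\\
\hline
simple & $1.65$-competitive; lower bound $\pi^2/6$ & Theorems~\ref{thm:main}, \ref{thm:nonclair}\\
arbitrary $p_j$ & $2.195$-competitive; lower bound $2.12$ & Theorems~\ref{thm:main}, \ref{thm:clair}\\
arbitrary $p_j$, non-clairvoyant & asymptotic ratio $\rho$, optimal & Theorems~\ref{thm:main}, \ref{thm:nonclair}\\
arbitrary $p_j$, randomized & lower bound $2$ & Theorem~\ref{thm:rand}\\
$p$-regular, randomized & lower bound $\sqrt2$ & Theorem~\ref{thm:rand}\\
several resources, monotone & $3$-competitive for arbitrary $p_j$; & Theorem~\ref{thm:multi}\\
\quad subadditive costs & \quad $8/3$-competitive on simple inputs & \\
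\hline
\end{tabular}
\end{center}
\end{table}

\section{Properties of the offline optimum}\label{sec:off}

Given the replenishments, the \emph{FIFO schedule} processes the jobs in the order $1,\dots,n$, each as early as possible. It can be built online and non-clairvoyantly. By induction on $j$, it satisfies
\begin{equation}\label{eq:fifo}
C_j=\max_{i\le j}\,(r'_i+p_i+\dots+p_j).
\end{equation}

\begin{observation}\label{obs:H}
Every feasible solution has $\Fmax\ge H$. If all waits are at most $W$, then the FIFO schedule has $\Fmax\le W+H$.
\end{observation}
\begin{proof}
One of the jobs $i,\dots,j$ completes no earlier than $r_i+p_i+\dots+p_j$, and it is released no later than $r_j$. The second claim follows from \eqref{eq:fifo}.
\end{proof}

Fix an optimal solution, with replenishment cost $c^*$ and maximum flow time $F^*$, and put $D=F^*-p_{\min}$. All waits in this solution are at most $D$, and
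\begin{equation}\label{eq:opt}
OPT=c^*+D+p_{\min},\qquad D\ge\Delta .
\end{equation}

\begin{observation}\label{obs:sqrt}
For fixed $K$, a simple input with release dates in $[0,t]$, $t\ge1$, has $OPT\le2\sqrt{Kt}+O(1)$.
\end{observation}
\begin{proof}
Replenish at the multiples of $\lceil\sqrt{Kt}\,\rceil$ until all jobs are ready, and use Observation~\ref{obs:H}.
\end{proof}

\begin{observation}\label{obs:long}
Let $r_1<\dots<r_k$ and $p_1=\dots=p_{k-1}=1$. Suppose that all waits are at most $W$, that the jobs released in $[t,r_k]$ wait at most $h$, and that at least $W$ integers of $[t,r_k)$ are not release dates, where $t\le r_k$. Then the FIFO schedule has $F_j\le W+1$ for $j<k$, and $F_k\le p_k+h$.
\end{observation}
\begin{proof}
The first claim is Observation~\ref{obs:H} for the first $k-1$ jobs. Let $i\le k$. If $r_i\ge t$, then $k-i\le r_k-r_i$ and $r'_i\le r_i+h$. If $r_i<t$, then $k-i\le r_k-r_i-W$ and $r'_i\le r_i+W$. In both cases $r'_i+k-i\le r_k+h$, and we apply \eqref{eq:fifo}.
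\end{proof}

The next lemma limits the number of replenishments that can be saved when the gaps between release dates grow linearly. Let $T_i=i(i+1)/2$.

\begin{lemma}\label{lem:tri}
Let $d\ge0$. Suppose that $\{1,\dots,m\}$ is partitioned into $N$ groups of consecutive integers, and that $T_j-T_i\le d$ whenever $i$ and $j$ are in the same group. Then
\[
m-N\le\gamma d\qquad\text{and}\qquad m-N\le\zeta d+\tfrac12\ln m .
\]
\end{lemma}
\begin{proof}
Let $\kappa$ be the largest group size. We may assume $\kappa\ge2$. For $2\le k\le\kappa$, let $n_k$ be the total size of the groups with at least $k$ elements, and let $j$ be the largest element of these groups. Then $n_k\le j$ and $d\ge T_j-T_{j-k+1}=(k-1)(j-(k-2)/2)$. Therefore
\[
n_k\le\frac{d}{k-1}+\frac{k-2}{2}.
\]
Since $n_\kappa\ge\kappa$, this also gives $d\ge d_\kappa:=(\kappa-1)(\kappa+2)/2$. A group of size $g$ contributes $g-1=\sum_{k=2}^g g/(k(k-1))$ to $m-N$. Hence
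\[
m-N=\sum_{k=2}^\kappa\frac{n_k}{k(k-1)}\le\zeta_\kappa d+E_\kappa,
\quad\text{where}\quad
\zeta_\kappa=\sum_{k=2}^\kappa\frac1{k(k-1)^2},\quad
E_\kappa=\sum_{k=2}^\kappa\frac{k-2}{2k(k-1)} .
\]
As $\frac1{k(k-1)^2}=\frac1{(k-1)^2}-\frac1{k(k-1)}$, the numbers $\zeta_\kappa$ increase to $\zeta$. Moreover, $E_\kappa\le\sum_{k=2}^\kappa\frac1{2k}\le\frac12\ln m$. This proves the second inequality.

For the first one, since $d\ge d_\kappa$ and $\zeta_\kappa<\gamma$, it suffices to show that $\delta_\kappa:=(\gamma-\zeta_\kappa)d_\kappa-E_\kappa$ is non-negative. We have $\delta_1=0$, and $d_\kappa-d_{\kappa-1}=\kappa$ gives
\[
\delta_\kappa-\delta_{\kappa-1}=(\gamma-\zeta_{\kappa-1})\kappa-\frac1{\kappa-1}.
\]
The values $\delta_2,\dots,\delta_{10}$, rounded down, are
\[
0.30,\quad0.25,\quad0.18,\quad0.12,\quad0.08,\quad0.05,\quad0.04,\quad0.03,\quad0.03 .
\]
Finally, $\gamma-\zeta>\frac1{200}$ and $\zeta-\zeta_{\kappa-1}\ge\sum_{k\ge\kappa}\frac1{(k-1)k(k+1)}=\frac1{2\kappa(\kappa-1)}$. So $\delta_\kappa-\delta_{\kappa-1}\ge\frac\kappa{200}-\frac1{2(\kappa-1)}>0$ for $\kappa\ge11$.
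\end{proof}

We now bound the optimum from above on the inputs used in the deterministic lower bounds.

\begin{definition}
A \emph{block sequence} consists of intervals $[s_i,e_i]$, $i\ge1$, with integer endpoints and $s_1=0$, whose lengths are $\ell_i=e_i-s_i\ge0$ and whose gaps are $w_i=s_{i+1}-e_i\ge\sqrt i$. The input $I(m,P)$ has one job released at each integer point of the first $m$ blocks, and a last job released at $s_{m+1}+P$. The job released at $e_m$ has length $P$, and all other jobs have length one.
\end{definition}

Note that $I(m,P)$ has $\Delta=P-1$, and that $I(m,1)$ is simple. For $u,v\ge0$ and $\phi>0$, let
\[
G(u,v,\phi)=2-t_0-\sum_{k\ge1}\frac{t_k}{k(k+1)},\qquad\text{where}\quad
t_k=\min\Bigl\{1,\frac{\phi}{(k+1)u+kv}\Bigr\}.
\]
We set $t_k=1$ if the denominator is zero. Scaling all three arguments by the same factor does not change $G$.

\begin{lemma}\label{lem:block}
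Fix $K$ and a block sequence with $\limsup\ell_i/i\le u$ and $\limsup w_i/i\le v$. Let $\phi>u/2$. Then, as $m\to\infty$ and uniformly for $1\le P\le\phi m$,
\[
OPT(I(m,P))\le\bigl(\phi+K\,G(u,v,\phi)\bigr)m+o(m).
\]
\end{lemma}
\begin{proof}
Fix an integer $M\geq1$ and $0<\varepsilon<1$. Let $m_k=\lfloor(1-\varepsilon)t_km\rfloor$ for $0\le k\le M$, and $m_{M+1}=0$. Any $k+1$ or fewer consecutive blocks with indices at most $m_k$ lie in an interval of length $((k+1)u+kv)m_k+o(m)$, which is at most $\phi m$ for large $m$. For each $k\le M$, split the blocks $m_{k+1}+1,\dots,m_k$ into runs of $k+1$ blocks, the last run possibly shorter, and replenish at the end of each run. For large $m$, each of the blocks $m_0+1,\dots,m$ has length at most $2\phi m$. Replenish at its midpoint, rounded down, and at its end. Replenish also on the release of the last job. Now all waits are at most $\phi m$, and the number of replenishments is at most
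\[
2(m-m_0)+\sum_{k=0}^M\frac{m_k-m_{k+1}}{k+1}+M+2
=2m-m_0-\sum_{k=1}^M\frac{m_k}{k(k+1)}+M+2 .
\]

It remains to clear the machine for the long job. In each of the last $\lceil m^{2/3}\rceil$ blocks, replenish in addition every $h=\lceil m^{3/4}\rceil$ time units and at the end of the block. This adds $O(m^{11/12})$ replenishments. The gaps between these blocks contain $\Omega(m^{7/6})$ integers, which is more than $\phi m$ for large $m$. By Observation~\ref{obs:long}, the job released at $e_m$ has flow time at most $P+h$, and the earlier jobs at most $\phi m+1$. The last job then has flow time at most $h+1$. Thus $\Fmax\le\phi m+o(m)$. The claim follows by letting $\varepsilon\to0$ and $M\to\infty$.
\end{proof}

\section{Online algorithm for the general input}\label{sec:alg}

Algorithm~\ref{alg:one} follows the rule of \citet{ab}, with the waiting times shifted by one step. The announcement of the last job makes this shift affordable.

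\begin{algorithm}[h]
\caption{One resource, parameter $z>0$}\label{alg:one}
Process the jobs according to the FIFO schedule. For $i=1,2,\dots$:
\begin{enumerate}
\item Wait until a job is released that is not covered by the first $i-1$ replenishments. Let $o_i$ be its release date.
\item If the last job is released by time $o_i+\lfloor zK(i+1)\rfloor$, replenish at its release date and make no further replenishment.
\item Otherwise, replenish at time $o_i+\lfloor zK(i+1)\rfloor$.
\end{enumerate}
\end{algorithm}

The following lemma accounts for the machine. It will be used for several resources as well.

\begin{lemma}\label{lem:red}
Suppose that a solution with FIFO schedule has replenishment cost at most $X$ and waits at most $zX$. Suppose also that $X\le\lambda(c^*+\theta D)+B$, where $\lambda\ge1$ and $0\le\theta\le1$. Then, with $a=\lambda(1+z)$, its cost is at most
\[
a\cdot OPT+\bigl(1-a(1-\theta)\bigr)\Delta+(1+z)B .
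\]
\end{lemma}
\begin{proof}
By Observation~\ref{obs:H}, the cost is at most
\[
(1+z)X+p_{\min}+\Delta\le a(c^*+D+p_{\min})-a(1-\theta)D+\Delta+(1+z)B .
\]
Now apply \eqref{eq:opt}.
\end{proof}

Let $q$ be the number of replenishments of Algorithm~\ref{alg:one}. The last one is made at $r_n$, and $r_n-o_q\le zK(q+1)$. Define $X$ and $\eta\in[0,1]$ by
\[
X=\max\{Kq,\ (r_n-o_q)/z\}=K(q+\eta).
\]
The replenishment cost is at most $X$. A job covered by the $i$th replenishment waits at most $zK(i+1)\le zKq$ if $i<q$, and at most $r_n-o_q$ if $i=q$. So all waits are at most $zX$.

\begin{proposition}\label{prop:X}
$X\le c^*+\frac\gamma zD$ and $X\le c^*+\frac\zeta zD+\frac K2\ln(q+1)$.
\end{proposition}
\begin{proof}
For $i<q$, the time $o_{i+1}$ is at least one unit later than the $i$th replenishment. Hence
\[
o_{i+1}-o_i>zK(i+1)=zK(T_{i+1}-T_i).
\]
If $\eta=0$, let $m=q$ and $\mu=0$. If $\eta>0$, let $m=q+1$, $o_{q+1}=r_n$ and $\mu=1-\eta$, so that $o_{q+1}-o_q=zK(T_{q+1}-T_q-\mu)$. In both cases $X=K(m-\mu)$, and
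\[
o_j-o_i\ge zK(T_j-T_i-\mu)\qquad\text{for }1\le i\le j\le m .
\]
Each $o_i$ is a release date. Group the indices $1,\dots,m$ according to the first replenishment of the optimal solution at or after $o_i$. There are at most $c^*/K$ groups, they consist of consecutive indices, and $o_j-o_i\le D$ within a group. Lemma~\ref{lem:tri} applies with $d=D/(zK)+\mu$ and gives
\[
m-\frac{c^*}{K}\le\frac{\gamma D}{zK}+\gamma\mu,\qquad
m-\frac{c^*}{K}\le\frac{\zeta D}{zK}+\zeta\mu+\frac12\ln(q+1).
\]
Both claims follow, because $\zeta<\gamma<1$.
\end{proof}

\begin{theorem}\label{thm:main}
For one resource and arbitrary processing times, Algorithm~\ref{alg:one} with $z=a-1$ satisfies
\begin{enumerate}
\item[i)] $ALG\le a\cdot OPT+b_\gamma(a)\Delta$, if $a\ge1.65$;
\item[ii)] $ALG\le a\cdot OPT+b_\zeta(a)\Delta+\frac{aK}2\ln(1+2\,OPT/K)$, if $a\ge\pi^2/6$.
\end{enumerate}
In particular, it is $1.65$-competitive on simple inputs for $z=0.65$. On all inputs, it is $2.195$-competitive for $z=1.195$, and asymptotically $\rho$-competitive for $z=\rho-1$.
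\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:X} with Lemma~\ref{lem:red}, taking $\lambda=1$ and $\theta=\xi/z\le1$, where $\xi=\gamma$ in i) and $\xi=\zeta$ in ii). The coefficient of $\Delta$ is $1-a(1-\xi/z)=\xi a/z-z\le b_\xi(a)$. In ii) we have $\gamma/z<2$, so the first inequality of Proposition~\ref{prop:X} gives $Kq\le X\le2\,OPT$. This bounds the logarithm.

Simple inputs have $\Delta=0$. Furthermore, $b_\xi(a)=0$ if and only if $(a-1)^2\ge\xi a$. This holds for $(\xi,a)=(\gamma,2.195)$, and it holds with equality for $(\xi,a)=(\zeta,\rho)$.
\end{proof}

\section{Online algorithm for several resources}\label{sec:multi}

Now each job requires a non-empty set of resources, revealed on its release. It becomes ready when each of them has been replenished at or after its release date. Replenishing a set $A$ at one time costs $f(A)$, where $f(\emptyset)=0$ and $f$ is monotone and subadditive. This includes the costs $f(A)=K_0+\sum_{e\in A}K_e$, $A\ne\emptyset$, of \citet{gktb}. Equations \eqref{eq:fifo} and \eqref{eq:opt}, Observation~\ref{obs:H} and Lemma~\ref{lem:red} remain valid with the same proofs.

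\begin{algorithm}[h]
\caption{Several resources, parameter $z>0$}\label{alg:multi}
Process the jobs according to the FIFO schedule. Set $x:=0$. At each time $t$ at which some released job is not ready:
\begin{enumerate}
\item Let $o$ be the earliest release date of such a job, and let $A$ be the set of all resources required by such jobs.
\item If $t+1-o>z(x+f(A))$, replenish $A$ and set $x:=x+f(A)$.
\end{enumerate}
\end{algorithm}

Let $A_1,\dots,A_q$ be the replenished sets, $x_i=f(A_1)+\dots+f(A_i)$, and $X=x_q$. \emph{Batch $i$} consists of the jobs made ready by the $i$th replenishment. Let $o_i$ be its earliest release date and $\tau_i$ its replenishment time. The test in step 2 succeeds at $\tau_i$, and it fails at $\tau_i-1$ unless $\tau_i=o_i$. Since $f$ is monotone, we get
\begin{equation}\label{eq:multi}
\tau_i-o_i\le zx_i\quad(i\le q),\qquad o_{i+1}-o_i>zx_i\quad(i<q).
\end{equation}
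In particular, all waits are at most $zX$.

\begin{proposition}\label{prop:multi}
$X\le2\bigl(c^*+\frac{D}{3z}\bigr)$.
\end{proposition}
\begin{proof}
Put $d=D/z$. A replenishment of the optimal solution at time $t$ \emph{meets} batch $i$ if a job of that batch is released in $[t-D,t]$. The optimal replenishments meeting batch $i$ together contain $A_i$, so they cost at least $f(A_i)$. Call weights $y_1,\dots,y_q\ge0$ \emph{valid} if the batches met by any one optimal replenishment have total weight at most 1. For valid weights, summation gives $c^*\ge\sum_iy_if(A_i)$.

If an optimal replenishment meets batches $i$ and $k\ge i+2$, then $D\ge o_k-\tau_i>o_k-o_{i+1}$. By \eqref{eq:multi},
\begin{equation}\label{eq:inner}
x_{i+1}+\dots+x_{k-1}<d .
\end{equation}

Let $y_i=1/2$ if $x_i\ge d$, let $y_i=1/4$ if $d/3\le x_i<d$, and let $y_i=0$ otherwise. If these weights are valid, we are done, because
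\[
c^*\ge\frac X2-\frac14\sum_{i:\,x_i<d}f(A_i)-\frac14\sum_{i:\,x_i<d/3}f(A_i)\ge\frac X2-\frac d4-\frac d{12}=\frac X2-\frac d3 .
\]

Otherwise, some optimal replenishment meets batches of total weight above 1. Let $i$ and $k$ be the first and the last of them, so $k\ge i+2$. By \eqref{eq:inner}, the weights $y_i,\dots,y_{k-1}$ are at most $1/4$, and at most two of $y_{i+1},\dots,y_{k-1}$ are positive. The total can therefore exceed 1 only if $y_k=1/2$ and $k\ge i+3$. Then $x_k\ge d$ and $x_{k-2}+x_{k-1}<d$, so $x_{k-2}<d/2$.

In this case, give weight $1/2$ to the batches $k-1,\dots,q$ and weight 0 to the others. No optimal replenishment meets three batches of positive weight, since the middle one, say $l$, would have $x_l\ge x_k\ge d$, contrary to \eqref{eq:inner}. So the new weights are valid, and $c^*\ge(X-x_{k-2})/2\ge X/2-d/4$.
\end{proof}

\begin{theorem}\label{thm:multi}
For any number of resources with monotone subadditive replenishment costs, Algorithm~\ref{alg:multi} with $z=1/2$ is 3-competitive for arbitrary processing times. With $z=1/3$ it satisfies $ALG\le\frac83OPT+\Delta$, so it is $8/3$-competitive on simple inputs.
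\end{theorem}
\begin{proof}
By Proposition~\ref{prop:multi}, Lemma~\ref{lem:red} applies with $\lambda=2$, $\theta=1/(3z)$ and $B=0$. For $z=1/2$ we get $a=3$ and $1-a(1-\theta)=0$. For $z=1/3$ we get $a=8/3$ and $\theta=1$.
\end{proof}

\section{Lower bounds for the best competitive ratio}\label{sec:lb}

In this section there is one resource, and $K$ is arbitrary but fixed. We feed the algorithm an infinite sequence of unit jobs with distinct release dates, none of them announced as the last. We then compare costs on finite inputs that begin in the same way.

Consider a deterministic algorithm with a finite asymptotic ratio on simple inputs. If a job $j$ of such a sequence has not become ready before a time $t>r_j$, then
\begin{equation}\label{eq:wait}
t-r_j=O(\sqrt t\,).
\end{equation}
Indeed, the input could end with a unit job at $t$, and then $ALG\ge t-r_j$, while $OPT=O(\sqrt t\,)$ by Observation~\ref{obs:sqrt}. In particular, every job eventually becomes ready, so the constructions below are well defined.

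\begin{theorem}\label{thm:nonclair}
Suppose that a deterministic non-clairvoyant algorithm satisfies $ALG\le a\cdot OPT+b\Delta+o(OPT)$ on all inputs, where $b\ge0$. Then $a\ge\pi^2/6$ and $b\ge b_\zeta(a)$. In particular, no such algorithm has an asymptotic ratio below $\rho$. Moreover, no deterministic algorithm has an asymptotic ratio below $\pi^2/6$ on simple inputs.
\end{theorem}
\begin{proof}
We build a block sequence with $s_i=e_i$. Release a unit job at $s_i$, wait for the first replenishment $\tau_i\ge s_i$, and put $s_{i+1}=\tau_i+\lceil\sqrt i\,\rceil$. On $I(m,P)$ the algorithm makes the same replenishments up to $\tau_m$, because it cannot start the $m$th job before that replenishment. Therefore
\begin{equation}\label{eq:nc}
ALG(I(m,P))\ge Km+w_m-\lceil\sqrt m\,\rceil+P .
\end{equation}
Let $z=a-1$ and $y=\limsup w_m/(Km)\geq0$. Replenishing at every release date shows that $OPT(I(m,1))\le K(m+1)+1$. Hence \eqref{eq:nc} gives $y\le z$.

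Take $y'>y$, and apply Lemma~\ref{lem:block} with $u=0$ and $v=\phi=Ky'$. Here $G=1-\sum_{k\ge1}\frac1{k^2(k+1)}=1-\zeta$. Compare with \eqref{eq:nc} along a subsequence on which $w_m/(Km)\to y$, first for $P=1$ and then for $P=\lfloor\phi m\rfloor$. Dividing by $Km$, passing to the limit, and letting $y'\downarrow y$, we obtain
\[
1+y\le a(y+1-\zeta),\qquad 1+2y\le a(y+1-\zeta)+by .
\]
The first inequality says that $zy\ge a\zeta-z$. As $0\le y\le z$, it implies $z(z+1)\ge a\zeta$, that is, $z\ge\zeta$. This part used only simple inputs, on which clairvoyance is irrelevant, so it also proves the last statement.

The second inequality says that $(z+b-1)y\ge a\zeta-z$. If $a\zeta>z$, then $z+b-1>0$, and we may replace $y$ by $z$. This gives $b\ge a\zeta/z-z$. If $a\zeta\le z$, then $z\ge\zeta/(1-\zeta)>1$, and $a\zeta/z-z<0\le b$. In both cases $b\ge b_\zeta(a)$.
\end{proof}

An algorithm that sees processing times can replenish as soon as the long job arrives. To defeat it, we first make it accumulate work, as in the example of Section~\ref{sec:form}.

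\begin{theorem}\label{thm:clair}
For arbitrary processing times, no deterministic algorithm is asymptotically $2.12$-competitive, even if processing times are known on release. This holds already for distinct release dates and at most one non-unit job. It also holds for unit jobs whose release dates may coincide.
\end{theorem}
\begin{proof}
Suppose that an algorithm is asymptotically $c$-competitive for $c=2.12$. Block $i$ is built as follows. From $s_i$ on, release a unit job at every time until the algorithm replenishes. Call this time $e_i-1$, and release one more unit job at $e_i$. Wait for the first replenishment $\tau_i\ge e_i$, and put $s_{i+1}=\tau_i+\lceil\sqrt i\,\rceil$.

Every block causes at least two replenishments. On $I(m,1)$ the algorithm acts as in the construction up to $\tau_m$, and on $I(m,P)$ up to $e_m-1$. In the latter input, the jobs of block $m$ have total length $\ell_m+P$. All of them are released by $e_m$, and none starts before $e_m-1$. Thus
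\begin{equation}\label{eq:cl}
ALG(I(m,1))\ge2Km+w_m-\lceil\sqrt m\,\rceil,\qquad ALG(I(m,P))\ge2Km+\ell_m+P-1 .
\end{equation}
These bounds and Lemma~\ref{lem:block} remain true if the long job is replaced by $P$ unit jobs released at $e_m$. So the argument below covers the last statement as well.

By \eqref{eq:wait} and $i\le s_{i+1}$, we have $s_{i+1}-s_i=O(\sqrt{s_{i+1}})$. Hence $\sqrt{s_{i+1}}-\sqrt{s_i}=O(1)$, and $\ell_i+w_i=O(i)$. So the numbers
\[
x=\limsup\frac{w_i}{2Ki},\qquad y=\limsup\frac{\ell_i}{2Ki}
\]
are finite, and $s_{m+1}\le K(x+y)m^2+o(m^2)$. Observation~\ref{obs:sqrt} and \eqref{eq:cl} give $1\le c\sqrt{x+y}$, whence $x+y>0.22$.

Let $\psi>y/2$, and apply Lemma~\ref{lem:block} with $(u,v,\phi)=2K(y,x,\psi)$. Use the two bounds of \eqref{eq:cl}, the second with $P=\lfloor\phi m\rfloor$, along subsequences attaining $x$ and $y$, respectively. After division by $2Km$ we get
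\begin{equation}\label{eq:key}
1+\max\{x,\ y+\psi\}\le c\bigl(\psi+\tfrac12G(y,x,\psi)\bigr).
\end{equation}
For $\psi>y$ we have $G\le1$, so letting $\psi\downarrow y$ gives $x\le2.12y+0.06$. Together with $x+y>0.22$, this yields $y>0.05$ and $\omega:=x/y<3.32$. Let
\[
\sigma=\sum_{k\ge1}\frac1{k(k+1)(k+1+k\omega)} ,
\]
which is decreasing in $\omega$. Then $G(y,x,y)=1-\sigma$ and $G(y,x,y/2)=(3-\sigma)/2$. Taking $\psi=y$ and $\psi\downarrow y/2$ in \eqref{eq:key}, we obtain
\begin{align}
\max\{x,\ 2y\}&\le2.12y+0.06-1.06\sigma,\label{eq:A}\\
\max\{x,\ 1.5y\}&\le1.06y+0.59-0.53\sigma.\label{eq:B}
\end{align}
Since $\omega<3.32$, the first term of $\sigma$ exceeds $0.09$, and \eqref{eq:A} gives $\omega\le2.12$.

We now improve this bound in rounds. An upper bound on $\omega$ gives a lower bound on $\sigma$, for which we use the first five terms. Then \eqref{eq:A} gives $y\ge(1.06\sigma-0.06)/0.12$, and \eqref{eq:B} gives $\omega\le1.06+(0.59-0.53\sigma)/y$:
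\[
\begin{array}{lclclcl}
\omega\le2.12&\Rightarrow&\sigma\ge0.158&\Rightarrow&y\ge0.89&\Rightarrow&\omega\le1.63,\\
\omega\le1.63&\Rightarrow&\sigma\ge0.180&\Rightarrow&y\ge1.09&\Rightarrow&\omega\le1.52,\\
\omega\le1.52&\Rightarrow&\sigma\ge0.186&\Rightarrow&y\ge1.14.
\end{array}
\]
It follows that $0.44y+0.53\sigma>0.6$. But \eqref{eq:B} requires $0.44y+0.53\sigma\le0.59$, a contradiction.
\end{proof}

Finally, we turn to randomized algorithms.

\begin{lemma}\label{lem:rec}
\begin{enumerate}
\item[i)] Let $1,\dots,n$ be cut into $q$ groups of consecutive integers, and let $M_j$ be the largest number of elements of $\{1,\dots,j\}$ lying in one group. Then $\sum_{j\le n}1/M_j\le q+1+\ln n$.
\item[ii)] For any random variables $M_1,M_2,\ldots\ge1$ and any $p>0$,
\[
\limsup_{n\to\infty}\ \frac1{\sqrt n}\,\E\Bigl(K\sum_{j\le n}\frac1{M_j}+pM_n\Bigr)\ge2\sqrt{2Kp}.
\]
\end{enumerate}
\end{lemma}
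\begin{proof}
i) Put $M_0=0$. The indices with $M_j>M_{j-1}$ have distinct values $M_j$, so they contribute at most $1+\ln n$. A group starting at $i$ contains at most $M_{i-1}$ other indices, and each of them has $M_j=M_{i-1}$. They contribute at most 1 per group.

ii) Let $y=\limsup\E M_j/\sqrt j$. We may assume that $y$ is finite. For $y'>y$, Jensen's inequality gives $\E\sum_{j\le n}1/M_j\ge\sum_{j\le n}1/\E M_j\ge2\sqrt n/y'-O(1)$. So the left-hand side is at least $2K/y'+py\ge2\sqrt{2Kp}-p(y'-y)$. Let $y'\downarrow y$.
\end{proof}

\begin{theorem}\label{thm:rand}
No randomized algorithm has an asymptotic ratio below $\sqrt2$ on $p$-regular inputs, for any fixed $p$. No randomized algorithm has an asymptotic ratio below $2$ for arbitrary processing times, even if they are known on release.
\end{theorem}
\begin{proof}
Run the algorithm on the infinite $p$-regular sequence. Put jobs $j$ and $j+1$ in the same group if there is no replenishment in $[r_j,r_{j+1})$, and define $M_j$ as in Lemma~\ref{lem:rec}. The variables $M_1,\dots,M_n$ depend only on decisions taken before $r_n$, so their distribution does not change if job $n$ is the last. On that input, every group needs its own replenishment, and some job waits at least $p(M_n-1)$. Lemma~\ref{lem:rec} gives $\limsup ALG/\sqrt n\ge2\sqrt{2Kp}$, whereas $OPT\le2\sqrt{Kpn}+O(1)$ by Observation~\ref{obs:sqrt}.

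For the second claim, use phases $k=1,2,\dots$. Phase $k$ has $k^3$ unit jobs released at consecutive times, followed by $k^3$ time points without a release. Define the groups and the numbers $M_j$ separately within each phase. Let $J_n$ consist of the first $n$ jobs, with the length of job $n$ changed to $P=\lceil\sqrt{2Kn}\,\rceil$.

The input $J_n$ has $O(n^{1/4})$ phases, and consecutive groups of a phase are separated by a replenishment. By Lemma~\ref{lem:rec}\,i), the algorithm replenishes at least $\sum_{j\le n}1/M_j-O(n^{1/4}\log n)$ times. The last phase contains a group of $M_n$ jobs, starting with some job $i$. None of the jobs $i,\dots,n$ starts before $r_i+M_n-1$, and their total length is $r_n-r_i+P$. Hence $\Fmax\ge M_n-1+P$. Lemma~\ref{lem:rec}\,ii) with $p=1$ now gives
\[
\limsup ALG(J_n)/\sqrt n\ge3\sqrt{2K}.
\]
Offline, replenish on the release of the last job of each phase. Replenish also at every $\lceil n^{3/8}\rceil$th job of the last phase, and at every $P$th job of each other phase. The last phase has $O(n^{3/4})$ jobs, and the pause before it is longer than $P$ for large $n$. By Observation~\ref{obs:long},
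\[
OPT(J_n)\le Kn/P+P+o(\sqrt n)=\tfrac32\sqrt{2Kn}+o(\sqrt n).\qedhere
\]
\end{proof}

The first claim shows that the asymptotic ratio $\sqrt2$ of \citet{gkt} for $p$-regular inputs is optimal.

\section{Conclusions}\label{sec:concl}

With one resource, the best deterministic competitive ratio for unit jobs with distinct release dates lies between $\pi^2/6$ and $1.65$. For arbitrary processing times, the best asymptotic ratio of a deterministic non-clairvoyant algorithm is exactly $\rho$. We have not determined the exact asymptotic ratio when processing times are known on release. It lies in $[2.12,\rho]$ for deterministic algorithms and in $[2,\rho]$ for randomized ones. For several resources with monotone subadditive costs we proved the upper bound 3, but no lower bound beyond those for one resource. It would be interesting to know whether additional resources make the problem harder.

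\end{document}
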